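\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\PP}{\mathcal P}
\newcommand{\OO}{\mathcal O}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\begin{document}

\title{On the hardness of bounding the diameter of stable marriage polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The stable marriage polytope of an instance with $n$ people has diameter at most $n/4$ when preferences are strict, and at most $n/3$ when ties are allowed. Both bounds are tight in the worst case. We ask how far a polynomial-time algorithm can improve them on a given instance.

We prove that approximating the diameter within a factor $2-\varepsilon$ is NP-hard already for strict preference lists of length at most three, and we give a $4$-approximation for all strict instances. For the largest distance from the man-optimal matching of a strict instance, we show that the best possible factor is exactly $2$, unless $\mathrm P=\mathrm{NP}$. With ties, it is NP-hard to distinguish diameter at most $4$ from diameter at least $n/3-n^{\varepsilon}$.

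\keywords{Stable matchings \and Diameter of polytopes \and Order polytopes \and Hardness of approximation.}
\end{abstract}

\section{Introduction}

In the stable marriage problem of Gale and Shapley~\cite{GS}, men and women rank their acceptable partners, and one looks for a matching from which no man and woman would both strictly prefer to deviate together. The convex hull of these matchings is the \emph{stable marriage polytope}. For strict preferences it has a short linear description~\cite{Rothblum}. With ties, optimizing over it is NP-hard~\cite{Manlove}.

The \emph{diameter} of a polytope is the largest distance between two vertices of its 1-skeleton. For an instance with $n$ people, Eirinakis, Magos and Mourtos~\cite{EMM} bounded the diameter by $\lfloor n/4\rfloor$ in the strict case. Bauckholt and Sanit\`a~\cite{BS} proved the bound $\lfloor n/3\rfloor$ in the presence of ties, and showed that adjacency can still be tested in polynomial time. Both papers split the difference between two stable matchings into components and change one component per step. This is optimal on the worst instances. On others it is far from optimal, because a detour may change many components at once. We study how well the effect of such detours can be estimated.

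Computing the diameter is known to be hard for general polytopes~\cite{FT}, for fractional matching polytopes~\cite{Sanita}, and for bipartite perfect matching polytopes~\cite{NS,Wulf}. For the last class, Livanos and Ma~\cite{LM} recently excluded every constant approximation factor, assuming $\mathrm P\ne\mathrm{NP}$. These results do not cover strict stable marriage polytopes, which are affinely equivalent to order polytopes~\cite{ACF}. Lee~\cite{Lee} bounds the diameter of an order polytope from above by the width of the poset, and from below by one or two per connected component. These bounds can be an arbitrarily large factor apart. To our knowledge, neither NP-hardness nor a constant-factor approximation was known for this class.

\medskip
\noindent{\bf Our results and techniques.}
For a strict instance, call the largest distance from the man-optimal stable matching the \emph{eccentricity}. Our main result (Theorem~\ref{thm:main}) is that, for every fixed integer $r\ge5$, it is NP-hard to distinguish
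\[
\text{eccentricity at most } r\qquad\text{from}\qquad\text{diameter at least } 4r-9,
\]
even for strict lists of length at most three. Hence both quantities are NP-hard to approximate within $2-\varepsilon$.

This gap is optimal up to the additive constant: with $4r+1$ in place of $4r-9$, the two cases can be told apart in polynomial time. The reason is Theorem~\ref{thm:alg}, which approximates the eccentricity of any strict instance within $2$ and its diameter within $4$. So the approximation threshold of the eccentricity is exactly $2$. That of the diameter lies between $2$ and $4$, and we do not determine it.

The reduction starts from the theorem of Pratt and Tiuryn~\cite{PT} that deciding whether a poset retracts onto a four-element crown is NP-complete. One such poset affects distances only by a constant. Our main idea is to glue a copy of it into \emph{every} 4-cycle of a graph whose cycle space is generated by 4-cycles. An ideal colors the resulting poset with two colors. If the retraction exists, some coloring keeps all vertices of the graph in separate monochromatic components, and this forces long paths on the polytope. If it does not, every coloring collapses the graph to a tree. A tree has a center at half its diameter, and this gives short paths. To construct them we use the strategy of repeatedly recoloring one growing region, known from the game Flood-It~\cite{CJMS,LNT,MV}.

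Finally, ties rule out any constant factor. Even with ties of length two on one side only, it is NP-hard to distinguish diameter at most $4$ from diameter at least $n/3-n^\varepsilon$ (Theorem~\ref{thm:ties}). Thus, unless $\mathrm P=\mathrm{NP}$, no efficiently computable upper bound improves the constant $1/3$ of~\cite{BS}, even on the instances whose true diameter is at most $4$.

\section{Preliminaries and Notation}

An instance $K$ consists of men and women with preference lists, which may be incomplete and may contain ties. Everyone prefers any acceptable partner to being single. An acceptable pair \emph{blocks} a matching if both members strictly prefer each other to their current situation, and a matching is \emph{stable} if no pair blocks it. We write $\PP(K)$ for the convex hull of the characteristic vectors of the stable matchings, and $\diam(K)$ for its diameter. If $K$ is \emph{strict}, meaning that it has no ties, then $\ecc(K)$ denotes its eccentricity. The triangle inequality gives
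\begin{equation}\label{eq:tri}
\ecc(K)\le\diam(K)\le2\ecc(K).
\end{equation}
To approximate a quantity $f$ within $\alpha$ is to compute a number $\ell$ with $\ell\le f\le\alpha\ell$. We will use that distances add over Cartesian products of polytopes.

Let $(\Pi,\prec)$ be a finite poset. A \emph{walk} in $\Pi$ is a sequence in which consecutive elements are comparable or equal. Connected subsets and components are defined by such walks. An \emph{ideal} is a downward closed subset. The \emph{order polytope} $\OO(\Pi)$ is the convex hull of the characteristic vectors of the ideals, and $\dist(I,J)$ is the distance between two ideals on its 1-skeleton. We rely on two known results.

\begin{proposition}[\cite{IT}; see also~\cite{Lee}]\label{prop:adj}
Two distinct ideals are adjacent on $\OO(\Pi)$ if and only if one contains the other and their difference is connected.
\end{proposition}

\begin{proposition}[\cite{GI,ACF}]\label{prop:rot}
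Given a strict instance $K$, one can compute in polynomial time a poset $\Pi$, its rotation poset, such that $\OO(\Pi)$ is affinely isomorphic to $\PP(K)$. The empty ideal corresponds to the man-optimal stable matching.
\end{proposition}

In~\cite{ACF} this is stated for complete lists and sides of equal size. The general case reduces to that one. All stable matchings of a strict instance leave the same people single~\cite{GSot}. Give each of these people a private partner at the end of their list, and then append the missing entries to all lists. This changes the stable matchings only by the fixed new pairs.

Conversely, every poset is a rotation poset~\cite{IL}, even for short lists~\cite{CR}. We include a proof of the form we need.

\begin{lemma}\label{lem:real}
Given a poset $\Pi$ with $N\ge2$ elements, one can construct in polynomial time a strict instance $K$ with lists of length at most three such that $\PP(K)$ is affinely isomorphic to $\OO(\Pi)$, with the man-optimal matching corresponding to $\emptyset$.
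\end{lemma}

\begin{proof}
Identify the elements of $\Pi$ with $\mathbb Z_N$. For each $x\in\Pi$ create a block of men $m_{x,i}$ and women $w_{x,i}$, $i\in\mathbb Z_N$. The man $m_{x,i}$ ranks $w_{x,i}$ first and $w_{x,i+1}$ last. The woman $w_{x,i}$ ranks $m_{x,i-1}$ first and $m_{x,i}$ last. Whenever $x\prec y$, put $m_{y,x}$ and $w_{x,y}$ in the middle of each other's lists, and call them a \emph{cross pair}. Each person is in at most one cross pair.

For $I\subseteq\Pi$, let $\mu_I$ give the women of block $x$ their first choices if $x\in I$, and give the men of block $x$ their first choices otherwise. No pair inside a block blocks $\mu_I$. The cross pair of $x\prec y$ blocks it exactly when $y\in I$ and $x\notin I$. So $\mu_I$ is stable if and only if $I$ is an ideal.

Since $\mu_\emptyset$ is perfect, so is every stable matching. The men of block $y$ list only women of blocks $x\preceq y$. By induction along a linear extension, a perfect matching therefore matches each block to itself. Each block is an even cycle, so the matching is some $\mu_I$. Finally, the characteristic vector of $\mu_I$ is an injective affine function of that of $I$.\qed
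\end{proof}

Given an ideal $I$, a \emph{change} of a walk is a step with exactly one end in $I$. The next lemma is the two-color Flood-It strategy~\cite{CJMS,LNT}, phrased for ideals.

\begin{lemma}\label{lem:flood}
Let $I$ be an ideal of $\Pi$ and $c\in\Pi$. If every element can be reached from $c$ by a walk with at most $k$ changes, then $\dist(I,\emptyset)\le k+1$.
\end{lemma}

\begin{proof}
We use induction on $k$. If $k=0$, then $\Pi$ is connected and $I\in\{\emptyset,\Pi\}$, so Proposition~\ref{prop:adj} applies.

For $k\ge1$, let $A$ be the component of $I$ or of $\Pi\setminus I$ that contains $c$. Then $I':=I\sd A$ is an ideal adjacent to $I$. Elements of $A$ are reached with no change for $I'$. For any other element, take a walk to it with at most $k$ changes for $I$, and replace the part up to its last visit to $A$ by a walk inside $A$. The step leaving $A$ is a change for $I$ but not for $I'$, and later steps are unaffected. So at most $k-1$ changes remain for $I'$.\qed
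\end{proof}

\section{The poset of the reduction}

Let $F$ be a 3-uniform hypergraph. Call $F$ \emph{colorable} if its vertices have a $\{0,1\}$-coloring with no monochromatic triple. Deciding this is NP-complete~\cite{Lovasz}. We build a poset from a gadget that encodes $F$ and a graph that does not depend on $F$.

The gadget $Q$ is a version of the construction in~\cite{PT} in which every element stays close to the crown. It has \emph{lower} elements $a_0,a_1$ and \emph{upper} elements $b_0,b_1$. For each vertex $v$ of $F$ it has two more lower elements $x_v,\bar x_v$ and two more upper elements $y_v,\bar y_v$. Every lower element is below every upper element. The \emph{crown} is $C:=\{a_0,a_1,b_0,b_1\}$.

The remaining elements are \emph{tests}. The test $[x,x';y,y']$ lies above the lower elements $x,x'$ and below the upper elements $y,y'$, and is comparable to nothing else. For each vertex $v$ and each $i\in\{0,1\}$ we include
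\begin{equation}\label{eq:var}
[x_v,a_i;\,y_v,b_{1-i}],\qquad[\bar x_v,a_i;\,y_v,b_i],\qquad[x_v,a_i;\,\bar y_v,b_i].
\end{equation}
For each triple of $F$, ordered arbitrarily as $(u,v,w)$, we include
\begin{equation}\label{eq:triple}
[x_u,\bar x_v;\,y_v,\bar y_w].
\end{equation}

\begin{lemma}\label{lem:gadget}
The poset $Q$ has the following properties.
\begin{enumerate}
\item[(a)] If $F$ is colorable, there is an order-preserving map $Q\to C$ that fixes every element of $C$.
\item[(b)] If $F$ is not colorable and $I$ is an ideal with $I\cap C=\{a_0,a_1\}$, then there is a walk from $a_0$ to $a_1$ inside $I$, or one from $b_0$ to $b_1$ inside $Q\setminus I$.
\item[(c)] For every ideal, every element of $Q$ is joined to $C$ by a walk with at most one change.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $\{0,1\}$-labelings $\lambda$ of the lower and upper elements with $\lambda(a_i)=\lambda(b_i)=i$. Say that $\lambda$ \emph{passes} $[x,x';y,y']$ if $\lambda(x)=\lambda(x')$ or $\lambda(y)=\lambda(y')$. It passes the tests~\eqref{eq:var} of a vertex $v$ exactly when
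\[
\lambda(x_v)=\lambda(y_v)\ne\lambda(\bar x_v)=\lambda(\bar y_v).
\]
If this holds for all vertices, it passes~\eqref{eq:triple} exactly when $\lambda(x_u)\ne\lambda(x_v)$ or $\lambda(x_v)\ne\lambda(x_w)$. Hence some labeling passes all tests if and only if $F$ is colorable.

(a): Take such a labeling. Map each lower element $x$ to $a_{\lambda(x)}$ and each upper element $y$ to $b_{\lambda(y)}$. Map $[x,x';y,y']$ to $a_{\lambda(x)}$ if $\lambda(x)=\lambda(x')$, and to $b_{\lambda(y)}=b_{\lambda(y')}$ otherwise. This preserves the order.

(b): Suppose that neither walk exists. Then every lower element is in $I$, since it is comparable to both $b_0$ and $b_1$. Similarly, no upper element is in $I$. Give label $0$ to the lower elements in the component of $a_0$ in $I$, and to the upper elements in the component of $b_0$ in $Q\setminus I$. Give label $1$ to the others. A test in $I$ connects its two lower elements inside $I$, and a test outside $I$ connects its two upper elements outside $I$. So all tests are passed, a contradiction.

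(c): Lower and upper elements are one step from $C$. For a test $z=[x,x';y,y']$, use the walk $z,x,b_0$ if $z$ is in the ideal, and $z,y,a_0$ if it is not.\qed
\end{proof}

We turn to the graph. Fix an odd integer $d\ge1$. Let $\Omega$ be the set of words of length $d$ over an alphabet of $2d+1$ letters, with Hamming distance $\delta$. The bipartite graph $H$ has two vertices $u^-,u^+$ for each $u\in\Omega$, and an edge $u^-v^+$ whenever $\delta(u,v)\le1$. All cycle spaces below are over $\mathbb F_2$.

\begin{lemma}\label{lem:H}
The graph $H$ has diameter at most $d+1$, and its cycle space is generated by 4-cycles.
\end{lemma}

\begin{proof}
At most $d$ edges are needed to correct the letters, and one more to correct the sign.

Let $G$ be the graph on $\Omega$ that joins words at distance one. Its cycle space is generated by triangles and 4-cycles. Indeed, exchanging two consecutive steps of a closed walk that act on different coordinates adds a 4-cycle. After sorting the steps by coordinate, we are left with closed walks inside cliques, and these are sums of triangles.

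Contracting the matching $\{u^-u^+:u\in\Omega\}$ turns $H$ into $G$ with every edge doubled, and induces an isomorphism of cycle spaces. The cycle space of the doubled graph is generated by its pairs of parallel edges, together with one lift of each triangle and each 4-cycle of $G$. For an edge $uv$, a triangle $uvw$ and a 4-cycle $uvwz$, such generators are the images of
\[
u^-v^+v^-u^+,\qquad u^-v^+w^-u^+,\qquad u^-v^+w^-z^+,
\]
respectively. All three are 4-cycles of $H$.\qed
\end{proof}

\begin{definition}
The poset $\Pi(F,d)$ is obtained as follows.
\begin{enumerate}
\item Take the vertices of $H$, with $u^-\prec v^+$ for every edge $u^-v^+$.
\item For every 4-cycle of $H$, add a new copy of $Q$. Identify $a_0,a_1$ with the two minus vertices of the cycle, and $b_0,b_1$ with its two plus vertices.
\item For every $u\in\Omega$, add a \emph{pendant} element $p_u$ with the single relation $u^-\prec p_u$.
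\end{enumerate}
\end{definition}

These relations are already transitive, because only tests have elements both below and above them, and each test lies in a single copy of $Q$. For fixed $d$ the graph $H$ has constant size, so $\Pi(F,d)$ can be built in polynomial time.

\section{A gap for strict preferences}

We can now state our main result.

\begin{theorem}\label{thm:main}
For every fixed integer $r\ge5$, it is NP-hard to distinguish the following two cases for a strict instance $K$ with lists of length at most three:
\[
\diam(K)\ge4r-9,\qquad\qquad\ecc(K)\le r.
\]
\end{theorem}

They will correspond to colorable and non-colorable $F$, respectively. In this section, $\Pi:=\Pi(F,d)$.

\subsection{Proof of the colorable case}

We find two ideals that differ in all pendant elements. On any short path between them, some pendant element can be switched neither in the first $d$ steps nor in the last $d$ steps.

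\begin{lemma}\label{lem:yes}
If $F$ is colorable, then $\OO(\Pi)$ has diameter at least $2d+1$.
\end{lemma}

\begin{proof}
Applying Lemma~\ref{lem:gadget}(a) in every copy of $Q$ gives an order-preserving map $\rho$ from the non-pendant elements to $V(H)$ that fixes each vertex of $H$. Let $I$ be the set of elements that $\rho$ maps to minus vertices, and let $J:=I\cup\{p_u:u\in\Omega\}$. Both sets are ideals. Define $\omega:\Pi\to\Omega$ by $\omega(x):=u$ if $\rho(x)\in\{u^-,u^+\}$, and $\omega(p_u):=u$. We have:
\begin{quote}
$(*)$ If $x\prec y$ and $\omega(x)\ne\omega(y)$, then $\delta(\omega(x),\omega(y))=1$, the element $x$ is in both $I$ and $J$, and $y$ is in neither.
\end{quote}
Indeed, neither element is pendant, and $\rho(x)\prec\rho(y)$ is an edge of $H$.

Suppose that $I=I_0,I_1,\dots,I_k=J$ is a path on $\OO(\Pi)$ with $k\le2d$. Put $A_t:=I_{t-1}\sd I_t$. Choose a word $z_t\in\omega(A_t)$ for each $t$, and let $Z:=\{z_1,\dots,z_k\}$.

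\smallskip
\emph{Claim.} Every $u\in\omega(A_t)$ satisfies $\delta(u,Z)\le\min\{t-1,\,k-t\}$.

\smallskip
\emph{Proof of the claim.} We show $\delta(u,Z)\le t-1$ by induction on $t$. If $\omega(A_t)$ is a single word, then $u=z_t$. Otherwise, since $A_t$ is connected, it contains comparable elements $x,y$ with $\omega(x)=u\ne\omega(y)$. By $(*)$, exactly one of them is in $I_0$. By Proposition~\ref{prop:adj}, both or neither are in $I_{t-1}$. So one of them belongs to $A_s$ for some $s<t$. In particular, this case cannot occur for $t=1$. The word of that element is within $s-1$ of $Z$ and within $1$ of $u$. Hence $\delta(u,Z)\le s\le t-1$.

Since $(*)$ is symmetric in $I$ and $J$, the same argument applies to the reversed path and gives $\delta(u,Z)\le k-t$.\hfill$\diamond$

\smallskip
The alphabet has more than $k$ letters, so some word $u$ differs from every word of $Z$ in every coordinate. The element $p_u\in J\setminus I$ belongs to some $A_t$. The claim gives $d\le t-1$ and $d\le k-t$. Thus $k\ge2d+1$, a contradiction.\qed
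\end{proof}

\subsection{Proof of the non-colorable case}

Assume that $F$ is not colorable, and fix an arbitrary ideal $I$ of $\Pi$. Color the vertices of $H$ by membership in $I$. Call a 4-cycle \emph{alternating} if all four of its edges are bichromatic.

Since $I$ is an ideal, it contains exactly the minus vertices of an alternating 4-cycle. By Lemma~\ref{lem:gadget}(b), two opposite vertices of that cycle are joined in $\Pi$ by a walk without changes. Add the edge between them to $H$. Doing so for all alternating 4-cycles gives a graph $H'$. Let $T$ be obtained from $H'$ by contracting each monochromatic component to a node and merging parallel edges.

\begin{lemma}\label{lem:tree}
The graph $T$ is a tree.
\end{lemma}

\begin{proof}
Every added edge forms a triangle with two edges of $H$, and every alternating 4-cycle of $H$ is the sum of two triangles of $H'$. By Lemma~\ref{lem:H}, the cycle space of $H'$ is therefore generated by triangles and non-alternating 4-cycles. Each of these generators has zero or two bichromatic edges.

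Consider the linear map from the edge space of $H'$ to that of $T$ which sends monochromatic edges to zero and every other edge to its image in $T$. A cycle with exactly two bichromatic edges consists of these edges and two monochromatic paths, so the two edges have the same image. Hence the map vanishes on all generators, and thus on all cycles of $H'$.

On the other hand, every cycle of $T$ is the image of a cycle of $H'$: choose one edge over each of its edges, and join consecutive ones inside the monochromatic components. So $T$ has no cycle. It is connected because $H$ is.\qed
\end{proof}

\begin{lemma}\label{lem:no}
If $F$ is not colorable, then $\dist(I,\emptyset)\le(d+5)/2$ for every ideal $I$ of $\Pi$.
\end{lemma}

\begin{proof}
The tree $T$ has diameter at most $d+1$, which is even. So some node is within distance $(d+1)/2$ of all nodes. Let $c$ be a vertex of $H$ in that node. Any two vertices in the same node are joined in $\Pi$ by a walk without changes. Hence every vertex of $H$ is reached from $c$ with at most $(d+1)/2$ changes. One more change suffices for the pendant elements and, by Lemma~\ref{lem:gadget}(c), for the copies of $Q$. Now apply Lemma~\ref{lem:flood} with $k=(d+3)/2$.\qed
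\end{proof}

To prove Theorem~\ref{thm:main}, take $d:=2r-5$ and apply Lemma~\ref{lem:real} to $\Pi(F,d)$. The bounds of Lemmas~\ref{lem:yes} and~\ref{lem:no} become $4r-9$ and $r$.

\begin{corollary}\label{cor:main}
For strict instances with lists of length at most three, it is coNP-hard to decide whether $\diam(K)\le10$. For every fixed $\varepsilon>0$, it is NP-hard to approximate either $\diam(K)$ or $\ecc(K)$ within $2-\varepsilon$ on these instances.
\end{corollary}

\begin{proof}
By~\eqref{eq:tri}, the two cases of Theorem~\ref{thm:main} have diameter at least $4r-9$ and at most $2r$. They have eccentricity at least $2r-4$ and at most $r$. Take $r=5$ for the first statement and $r$ large for the second.\qed
\end{proof}

The same hardness of the diameter holds for order polytopes of posets with no chain of four elements, since $\Pi(F,d)$ is such a poset.

\section{Bounding the diameter of a strict instance}

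We next show that Theorem~\ref{thm:main} can be improved only in its additive constant. The two bounds below are analogues of Flood-It bounds in terms of radius and of layered colorings~\cite{MV}. The lower bound needs its own argument, because an edge of $\OO(\Pi)$ may recolor just a part of a monochromatic component.

\begin{theorem}\label{thm:alg}
Given a strict instance $K$, one can compute in polynomial time an integer $\ell$ with
\[
\ell\le\ecc(K)\le2\ell\qquad\text{and}\qquad\ell\le\diam(K)\le4\ell.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:tri}, it suffices to treat the eccentricity. Let $\Pi$ be the rotation poset. Its order polytope is the product of those of its components, so we can add up the values of $\ell$ over the components. Assume therefore that $\Pi$ is connected and nonempty.

Choose a minimal element $s$ and let $B_0:=\{s\}$. For $j\ge1$, let $B_j$ be the upward closure of $B_{j-1}$ if $j$ is odd, and its downward closure if $j$ is even. Every set between $B_{j-1}$ and $B_j$ is connected. The sets grow strictly until they equal $\Pi$, because a nonempty set that is closed in both directions is all of $\Pi$. Let $\ell$ be the least positive integer with $B_{2\ell-1}=\Pi$.

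\smallskip
\emph{Upper bound.} Start from any ideal. For $j=0,1,\dots,2\ell-1$, add all of $B_j$ if $j$ is even, and remove all of $B_j$ if $j$ is odd. Each step produces an ideal, and the last one produces $\emptyset$. Step $0$ changes at most the element $s$. Step $j\ge1$ changes a set between $B_{j-1}$ and $B_j$, so it follows an edge of $\OO(\Pi)$. Thus $\ecc(K)\le2\ell$.

\smallskip
\emph{Lower bound.} Let $L_0:=B_0$ and $L_j:=B_j\setminus B_{j-1}$. An element comparable to a member of $B_j$ lies in $B_{j+1}$, so comparable elements lie in equal or consecutive layers. For even $j\ge2$, the layer $L_j$ is an ideal minus an upward closed set, and hence an ideal. So the union $I^*$ of the even layers is an ideal. By the choice of $\ell$, there is an element $t\in L_{2\ell-2}$.

Given an ideal $I$, a \emph{run} of a walk is a maximal nonempty stretch of consecutive elements that lie in $I$. Let $\pi(I)$ be the least number of runs of a walk from $s$ to $t$. Such a walk visits $L_0,L_1,\dots,L_{2\ell-2}$ for the first time in this order, so $\pi(I^*)\ge\ell$. Also $\pi(\emptyset)=0$. It remains to show that $\pi(I)\le\pi(I')+1$ for adjacent ideals $I,I'$.

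Take a walk attaining $\pi(I')$, and let $A:=I\sd I'$. If the walk avoids $A$, we are done. Otherwise, replace the part between its first and last visits to $A$ by a walk inside $A$. Since $A$ lies entirely inside or entirely outside $I'$, this creates no additional run for $I'$. Passing from $I'$ to $I$ now reverses the membership of one constant stretch of the walk, which adds at most one run. Hence $\dist(I^*,\emptyset)\ge\ell$.\qed
\end{proof}

Together with Corollary~\ref{cor:main}, this shows that $2$ is the best possible factor for the eccentricity, unless $\mathrm P=\mathrm{NP}$. Moreover, $\ecc(K)\le r$ implies $\ell\le r$, while $\diam(K)\ge4r+1$ implies $\ell>r$. So the problem of Theorem~\ref{thm:main} becomes polynomial when $4r-9$ is replaced by $4r+1$.

\section{A gap in the presence of ties}

With ties, the gap covers almost the whole range allowed by the bound of~\cite{BS}.

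\begin{theorem}\label{thm:ties}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\diam(K)\le4$ from $\diam(K)\ge n/3-n^\varepsilon$, where $n$ is the number of people in $K$. This holds even if all ties have length two and occur in men's lists.
\end{theorem}

As in reductions for perfect matching polytopes~\cite{Ito,CS}, we use many independent choices that can be reset together when a hard problem has a solution. There are two gadgets.

A \emph{switch} is a man who lists exactly two women and is indifferent between them, while both rank him strictly first. Disjoint switches form the tight example of~\cite{BS}.

A \emph{trigger} for a set $S$ of women consists of new men $z,z'$ and new women $a,b$ with the following strict lists, best first:
\[
z:\ a,\,S,\,b;\qquad z':\ b,\,a;\qquad a:\ z',\,z;\qquad b:\ z,\,z'.
\]
Here $S$ is ordered arbitrarily, and each woman of $S$ appends $z$ to her list. The trigger is \emph{off} if $(z,a),(z',b)$ are matched, and \emph{on} if $(z,b),(z',a)$ are matched.

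\begin{lemma}\label{lem:trigger}
After a trigger for $S$ is added to an instance, the stable matchings are exactly the old stable matchings with the trigger off, and the old stable matchings that cover $S$ with the trigger on.
\end{lemma}

\begin{proof}
Consider a stable matching. If $z$ is matched to $a$, then $z'$ is matched to $b$, as otherwise $(z',b)$ blocks. If $z$ is not matched to $a$, then $a$ is matched to $z'$, as otherwise $(z,a)$ blocks. In that case $b$ is matched to $z$, as otherwise $(z',b)$ blocks. So the trigger is off or on, and the other pairs form a stable matching of the old instance.

If the trigger is off, both new men have their first choices, and no new pair blocks. If it is on, both new women have their first choices, and a pair $(z,w)$ with $w\in S$ blocks exactly when $w$ is single.\qed
\end{proof}

If a face has exactly one vertex at which a given trigger is on, then the face is a pyramid with that vertex as its apex. The apex is adjacent to all other vertices of the face.

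\begin{proof}[of Theorem~\ref{thm:ties}]
Let $K_0$ have men $M$ and women $W$, where $|M|=|W|=p\ge1$, and let all its ties have length two and occur in men's lists. Deciding whether $K_0$ has a perfect stable matching is NP-complete~\cite{Manlove}; see also \cite[Theorem~2]{CH}. We extend $K_0$ in three steps.

First, for each $m\in M$ add a switch with man $g_m$ and women $u_m,v_m$. Put $u_m$ at the top of the list of $m$, and $m$ second on the list of $u_m$. Call the result $K_1$. Exactly one stable matching of $K_1$ covers all the women $v_m$. It consists of the pairs $(g_m,v_m)$ and $(m,u_m)$, and it leaves $W$ single. Also, $K_1$ has a stable matching that covers $W$ if and only if $K_0$ has a perfect stable matching. In one direction we restrict to $M\cup W$, and in the other we add the pairs $(g_m,u_m)$.

Second, add a trigger for $\{v_m:m\in M\}$ to obtain $K_2$. It is on in a unique stable matching $h$, which is therefore adjacent to all other vertices of $\PP(K_2)$. Note that $h$ does not cover $W$.

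Third, add $N:=(5p+8)^{\lceil1/\varepsilon\rceil}$ disjoint switches and mark one woman in each. Encode their states by $\sigma\in\{0,1\}^N$, where $0$ means that the marked woman is matched. Then add a trigger for the set consisting of $W$ and the marked women. The resulting instance $K$ has $n=3N+5p+8$ people, so $N\ge n/3-n^\varepsilon$. By Lemma~\ref{lem:trigger}, its stable matchings are
\begin{itemize}
\item $(\nu,\sigma,\off)$, for every stable matching $\nu$ of $K_2$ and every $\sigma$;
\item $(\nu,\mathbf 0,\on)$, for every stable matching $\nu$ of $K_2$ that covers $W$.
\end{itemize}
The vertices of the first kind form a face isomorphic to $\PP(K_2)\times[0,1]^N$. If $K_0$ has no perfect stable matching, this face is all of $\PP(K)$, and $\diam(K)\ge N$.

Otherwise, consider any $\nu$ that covers $W$. The preimage of the edge $[h,\nu]$ under the projection $\PP(K)\to\PP(K_2)$ is a face, and $(\nu,\mathbf 0,\on)$ is its only vertex of the second kind. Hence every vertex of the second kind is adjacent to $(h,\sigma,\off)$ for all $\sigma$. Every vertex $(\nu',\sigma,\off)$ of the first kind is equal or adjacent to $(h,\sigma,\off)$. So all vertices are within distance $2$ of any fixed vertex of the second kind, and $\diam(K)\le4$.\qed
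\end{proof}

In the same instances, the distance between $(h,\mathbf 0,\off)$ and $(h,\mathbf 1,\off)$ is $2$ in one case and $N$ in the other. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can always find a path shorter than $n/3-n^\varepsilon$ between two stable matchings at distance $2$, even for large $n$. The component-by-component path of~\cite{BS} always has length at most $n/3$.

\begin{thebibliography}{99}
\bibitem{ACF} Aprile, M., Cevallos, A., Faenza, Y.: On 2-level polytopes arising in combinatorial settings. SIAM J. Discrete Math. 32 (2018). arXiv:1702.03187, Theorem~18
\bibitem{BS} Bauckholt, F., Sanit\`a, L.: On the diameter of the polytope of the stable marriage with ties. arXiv:2003.10277 (2020)
\bibitem{CS} Cardinal, J., Steiner, R.: Inapproximability of shortest paths on perfect matching polytopes. arXiv:2210.14608 (2022)
\bibitem{CR} Cheng, C.T., Rosenbaum, W.: Stable matchings with restricted preferences: structure and complexity. arXiv:2008.08480 (2020)
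\bibitem{CJMS} Clifford, R., Jalsenius, M., Montanaro, A., Sach, B.: The complexity of flood filling games. arXiv:1001.4420 (2010)
\bibitem{CH} Cseh, \'A., Heeger, K.: The stable marriage problem with ties and restricted edges. arXiv:1907.10458 (2019)
\bibitem{EMM} Eirinakis, P., Magos, D., Mourtos, I.: From one stable marriage to the next: how long is the way? SIAM J. Discrete Math. 28 (2014)
\bibitem{FT} Frieze, A.M., Teng, S.-H.: On the complexity of computing the diameter of a polytope. Comput. Complexity 4 (1994)
\bibitem{GS} Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Amer. Math. Monthly 69 (1962)
\bibitem{GSot} Gale, D., Sotomayor, M.: Some remarks on the stable matching problem. Discrete Appl. Math. 11 (1985)
\bibitem{GI} Gusfield, D., Irving, R.W.: The Stable Marriage Problem: Structure and Algorithms. MIT Press (1989)
\bibitem{IT} Ikebe, Y.T., Tamura, A.: Ideal polytopes and face structures of some combinatorial optimization problems. Math. Program. 71 (1995)
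\bibitem{IL} Irving, R.W., Leather, P.: The complexity of counting stable marriages. SIAM J. Comput. 15 (1986)
\bibitem{Ito} Ito, T., Kakimura, N., Kamiyama, N., Kobayashi, Y., Okamoto, Y.: Shortest reconfiguration of perfect matchings via alternating cycles. SIAM J. Discrete Math. 36 (2022)
\bibitem{LNT} Lagoutte, A., Noual, M., Thierry, E.: Flooding games on graphs. Discrete Appl. Math. 164 (2014)
\bibitem{Lee} Lee, J.: A refinement of the edge theorem for order and chain polytopes. arXiv:2610.07413 (2026)
\bibitem{LM} Livanos, V., Ma, C.: Inapproximability of distance and diameter for perfect matching polytopes. arXiv:2612.22761 (2026)
\bibitem{Lovasz} Lov\'asz, L.: Coverings and colorings of hypergraphs. In: Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory and Computing (1973)
\bibitem{Manlove} Manlove, D.F., Irving, R.W., Iwama, K., Miyazaki, S., Morita, Y.: Hard variants of stable marriage. Theoret. Comput. Sci. 276 (2002)
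\bibitem{MV} Meeks, K., Vu, D.K.: Extremal properties of flood-filling games. arXiv:1504.00596 (2015)
\bibitem{NS} N\"obel, C., Steiner, R.: Complexity of polytope diameters via perfect matchings. arXiv:2404.04158 (2024)
\bibitem{PT} Pratt, V., Tiuryn, J.: Satisfiability of inequalities in a poset. Fund. Inform. 28 (1996)
\bibitem{Rothblum} Rothblum, U.G.: Characterization of stable matchings as extreme points of a polytope. Math. Program. 54 (1992)
\bibitem{Sanita} Sanit\`a, L.: The diameter of the fractional matching polytope and its hardness implications. In: Proc. FOCS (2018)
\bibitem{Wulf} Wulf, L.: Computing the polytope diameter is even harder than NP-hard (already for perfect matchings). arXiv:2502.16398 (2025)
\end{thebibliography}

\end{document}
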